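# A SHORT PROOF OF THE FEATURE KERNEL DISTILLATION THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The feature kernel of a neural network records the inner products between the last-layer representations of its inputs. A theorem of He & Ozay (2022) states that, on multi-view data, the averaged feature kernel of $E$ teachers can be distilled into one student. The student's test error falls from about $\mu/2$ to about $\mu/2^{E+1}$, where $\mu$ is the proportion of single-view data. We give a shorter proof. Two elementary inequalities replace the asymptotic expansion of the kernel, and a single comparison between the student's coordinates controls the whole distillation phase. Like the original, our proof starts from Allen-Zhu & Li's description of standard training. Everything concerning kernels or distillation is proved here.

## 1 INTRODUCTION & BACKGROUND

Knowledge distillation trains a student network to imitate a teacher or an ensemble of teachers (Hinton et al., 2015). Allen-Zhu & Li (2020) explained its benefit through *multi-view* data, where each class has two identifying attributes. Standard training typically learns only one of them, chosen by the initialisation, so a teacher may know an attribute that the student lacks. He & Ozay (2022) argued that pairwise similarities suffice to pass this attribute on, and called the method Feature Kernel Distillation (FKD).

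Their proof first expands the kernel of a trained network attribute by attribute, which requires tracking the channels that dominate at initialisation. It extends the expansion to ensembles, and then borrows two estimates from Allen-Zhu & Li's analysis of self-distillation. A further induction is needed to keep these estimates valid during FKD. He & Ozay point this out and omit it (their App. C.4).

**Our contributions** We prove their main theorem, with the same bounds, from three lemmas. We use no kernel expansion, no classification of channels and no borrowed estimate on distillation, and we carry out the induction in full. The theorem asserts that distillation is possible from the teacher's kernel alone, so a proof must supply a training scheme. Ours keeps He & Ozay's update and changes the rule that selects input pairs (Section 4).

## 2 MOTIVATION FOR A COMPARISON ARGUMENT

The update only asks whether a kernel value exceeds a threshold, so crude bounds on the kernel are enough. Activations are nonnegative. Each class's share of the kernel is therefore at most a product of two logits, and Cauchy–Schwarz bounds it from below when the two inputs share a learnt attribute.

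The remaining danger is that the channels of one class also learn attributes of other classes. We avoid solving for their trajectories by comparing increments. At every step, the gain on any unwanted attribute is a tiny multiple of the gain on the wanted one. The wanted gains sum to at most one, so the unwanted gains are negligible.

## 3 THEORETICAL ANALYSIS FOR FKD

We work in the setting of He & Ozay (2022), given in full in App. A.

**Multi-view data.** There are $C$ classes with two attributes each. An input consists of $P$ patches. It contains the attributes of its class, and each other attribute with probability $s/C$, where $s=C^{0.2}$. In a proportion $\mu$ of inputs, called single-view, one attribute of the class is almost absent. The training set has $N$ examples.

**Convolutional network & feature kernel.** Class $c$ has a *block* of $m$ channels with weights $\theta_{c,r}\in\mathbb R^d$. For a smoothed ReLU $\phi$, put

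$$\Psi_{c,r}(x)=\sum_{p=1}^P\phi(\langle\theta_{c,r},x_p\rangle),\qquad f_c(x)=\sum_{r=1}^m\Psi_{c,r}(x),\qquad k_c(x,x')=\sum_{r=1}^m\Psi_{c,r}(x)\Psi_{c,r}(x').$$

The prediction is $\operatorname{argmax}_c f_c(x)$, and the feature kernel is $k=\sum_c k_c$. Throughout, "w.h.p." means with probability $1-e^{-\Omega(\log^2C)}$.

**Theorem 1** (Standard training; Allen-Zhu & Li, 2020). *Let $C$ be large, $m\in[\mathrm{polylog}(C),C]$ and $\eta\le1/\mathrm{poly}(C)$. After $\mathrm{poly}(C)/\eta$ steps of standard training with learning rate $\eta$, w.h.p. the network fits the training set and has test error in $[0.49\mu,0.51\mu]$.*

The teacher kernel $k_{\mathcal T}$ is the average feature kernel of $E$ such networks, trained on the same data from independent initialisations.

**Theorem 2** (He & Ozay, 2022, Theorem 2). *Fix $\epsilon>0$ and $E\ge1$. Let $C$ be large, $m=\mathrm{polylog}(C)$ and $\eta\le1/\mathrm{poly}(C)$. A student that accesses the teachers only through $k_{\mathcal T}$ can be trained in $T^*=\mathrm{poly}(C)/\eta$ steps so that w.h.p.:*

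- *it classifies every training example correctly;*
- *its test error is at most $(2^{-(E+1)}+\epsilon)\mu$.*

*Proof outline.* Lemma 1 bounds the kernel. Lemma 2 shows that $k_{\mathcal T}$ isolates inputs carrying an attribute that the student has missed. Lemma 3 shows that training on these inputs adds that attribute and changes little else. An attribute is then lost only if all $E+1$ networks miss it. The full proof is in App. B.

## 4 TRAINING SCHEME FOR FKD

Let $\tau=1/m^2$. Call a training input $x$ *linked to class $c$* if $k_{\mathcal T}(x,x')\ge\tau$ for more than half of the training inputs $x'$ with label $c$. Below, $k_c$ belongs to the student.

---

**Algorithm 1** FKD on selected pairs.

1. Train the student as in Theorem 1, from an independent initialisation, for $T_1=\mathrm{poly}(C)/\eta$ steps.
2. For each class $c$, let $S_c$ be the set of training inputs $x$ that are linked to $c$ and have $k_c(x,x)<\tau$. Let $A_c=\{(x,x')\in S_c^2:k_{\mathcal T}(x,x')\ge\tau\}$. If $|A_c|<(sN/2C)^2$, replace $A_c$ by $\emptyset$.
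3. With these sets fixed, take $T_2=\lceil C^6/\eta\rceil$ steps of

$$\theta_{c,r}\leftarrow\theta_{c,r}+\frac{\eta}{N^2}\sum_{(x,x')\in A_c}\mathbb 1\{k_c(x,x')<\tau\}\,\nabla_{\theta_{c,r}}k_c(x,x').\tag{1}$$

---

**Relation to the original scheme.** Eq. (1) is gradient descent on a hinge loss, which raises the student's kernel to $\tau$ on pairs where the teacher's kernel reaches $\tau$. It is He & Ozay's Eq. (26) with a different choice of $A_c$. They threshold the contribution of the teachers' class-$c$ channels, which requires a class-by-class decomposition of $k_{\mathcal T}$. Our choice reads only $k_{\mathcal T}$ itself, as Theorem 2 requires.

## 5 RELATED WORK

**Kernel-based distillation.** Park et al. (2019) and Tung & Mori (2019) distil relations between inputs. Dong et al. (2023) analyse such methods as spectral clustering, which yields guarantees of a different kind. The closest work is He & Ozay (2022), and we know of no other proof of their theorem. From them we take the thresholded one-sided update, the seventh-power growth rate that we rederive in Eq. (9), and the final count of missed attributes.

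**Multi-view feature learning.** The data model, the two-phase schedule and the picture of attributes racing one another are due to Allen-Zhu & Li (2020). Chidambaram et al. (2023) and Li et al. (2025) show how Mixup and FixMatch, respectively, recover missing attributes in related settings. Our way of splitting the weights resembles the signal–noise decomposition of Cao et al. (2022).

## 6 CONCLUSION

Given the known description of standard training, the FKD theorem follows from nonnegativity, Cauchy–Schwarz and one comparison of increments. The same argument shows that the rate $2^{-(E+1)}\mu$ is exact for Algorithm 1 (App. B.4).

**Limitations & future work.** We do not reprove the analysis behind Theorem 1, and we make no claim about He & Ozay's own selection of pairs. Both schemes modify the squared kernel loss used in practice. An analysis of that loss would be a natural next step.

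# APPENDIX

## A SETUP FOR TRAINING ON MULTI-VIEW DATA

Asymptotics are in $C$, and $\tilde O,\tilde\Omega$ hide polylogarithmic factors.

### A.1 DATA DISTRIBUTION

The $2C$ attributes are orthonormal vectors in $\mathbb R^d$, and $P=C^2$. The label $y$ is uniform. The input contains both attributes of class $y$, and each other attribute independently with probability $s/C$. Each attribute present occupies its own $C_p=O(1)$ patches. The remaining patches are *empty*. A patch carrying the attribute $v$ is

$$x_p=\bar x_p+\xi_p,\qquad \bar x_p=z_pv+\sum_w\alpha_{p,w}w,\qquad z_p\ge0,\quad 0\le\alpha_{p,w}\le C^{-1.5},$$

where $w$ ranges over all attributes. Empty patches have the same form with $z_p=0$. The noise vectors $\xi_p$ are independent, with law $\mathcal N(0,I/(Cd))$ on empty patches and $\mathcal N(0,\sigma_p^2I)$ elsewhere.

Let $Z_v(x)$ be the sum of $z_p$ over the patches carrying $v$.

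- **Multi-view** (probability $1-\mu$). Each attribute of class $y$ has $Z_v\in[1,2)$ and $\sum z_p^4=1$. The other attributes present have $Z_v=0.4$.
- **Single-view** (probability $\mu$). A uniformly chosen *main* attribute of class $y$ has $Z_v=1$, and its partner has $Z_v=C^{-0.2}$. The other attributes present have $Z_v=\Gamma$.

In particular, $z_p\le1$ always. The training set consists of $N=C^{1.2}/\mu$ independent samples.

### A.2 ACTIVATION & HYPERPARAMETERS

The activation satisfies $\phi(0)=0$ and $\phi'(a)=\min\{1,(a^+/\varrho)^3\}$, with $\varrho=1/\mathrm{polylog}(C)$. Thus $\phi$ is 1-Lipschitz, $a^+-\varrho\le\phi(a)\le a^+$, and

$$z^4\phi(a)\le\phi(za)\le z\phi(a)\quad(0\le z\le1).\tag{2}$$

On $[0,1]$ we have $a^4/4\le\phi(a)\le\tilde O(a^4)$ and $a^3\le\phi'(a)\le\tilde O(a^3)$.

Standard training is full-batch gradient descent on the cross-entropy loss, from independent weights $\theta_{c,r}\sim\mathcal N(0,\sigma_0^2I)$ with $\sigma_0=C^{-1/2}$.

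As in both earlier papers, $1/\mu$, $d$ and the lower bound on $1/\eta$ are sufficiently large polynomials. Beyond the needs of Theorem 1, we use $\mu\le C^{-24}$, $\eta\le C^{-3}$ and $\sqrt d\ge\max\{C^{24},\eta T_1C^3\}$.

Likewise, $\Gamma$ and $\sigma_p\sqrt d$ are sufficiently small inverse polylogarithms. Like He & Ozay, we use this in two places. The product of $\Gamma$ and the $\tilde O(1)$ in Fact B below is $o(1/m)$. The noise term written $\tilde o(\sigma_0)$ below is negligible against the $\tilde\Omega(\sigma_0)$ in Fact B.

### A.3 STANDARD TRAINING

**Definition 1.** *Block $c$ is* regular *on $x$ if, for all $r$ and $p$,*

$$\langle\theta_{c,r},x_p\rangle=\begin{cases}z_p\langle\theta_{c,r},v\rangle\pm\tilde o(\sigma_0)&\text{if $p$ carries an attribute $v$ of class $c$,}\\ \pm\tilde O(\sigma_0)&\text{if $p$ carries an attribute of another class,}\\ \pm\tilde O(1/C)&\text{if $p$ is empty.}\end{cases}$$

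Say that an attribute $v$ of class $c$ *wins* in a network if, at initialisation, $\max_r\langle\theta_{c,r},v\rangle^+$ is at least $1+1/\log^2m$ times the same quantity for its partner. A given class has a winner with probability $1-o(1)$ (Allen-Zhu & Li, 2020, Proposition B.2). By symmetry, each attribute wins with probability $1/2\pm o(1)$.

Allen-Zhu & Li show that w.h.p. the network of Theorem 1 has the following properties.

**Fact A.** Block $c$ is regular on every training input that is multi-view or has a label other than $c$.

**Fact B.** For attributes $w$ outside class $c$, $|\langle\theta_{c,r},w\rangle|\le\tilde O(\sigma_0)$. For attributes $v$ of class $c$, $\sum_r|\langle\theta_{c,r},v\rangle|\le\tilde O(1)$ and $\max_r\langle\theta_{c,r},v\rangle\ge\tilde\Omega(\sigma_0)$.

**Fact C.** If $v$ is an attribute of class $c$ whose partner wins, then $\max_r\langle\theta_{c,r},v\rangle\le\tilde O(\sigma_0)$.

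**Fact D.** The margin $f_y(x)-\max_{c\ne y}f_c(x)$ is at least $1$ on every training example, and w.h.p. on a fresh multi-view example.

In the numbering used by He & Ozay, Facts A–C come from Theorem C.2 and the correlation lemmas that prove it. The lower bound in Fact B is Induction Hypothesis F.1(g), taken at the end of standard training. Fact D comes from the proof of Theorem 1; see also Li et al. (2025, Section 4.1). We import nothing else about training.

### A.4 CONCENTRATION

The following hold w.h.p. by Chernoff, Hoeffding and Gaussian tail bounds.

- **(S1)** Every training input has at most $3s$ attributes. Its noise vectors have norm at most $1$, so $\|x_p\|\le3$. They have inner product $\tilde O(d^{-1/2})$ with every attribute and every other noise vector.
- **(S2)** At most $2\mu N$ training inputs are single-view. Each label occurs $(1+o(1))N/C$ times. Among inputs with a given label, a fraction $O(s/C)$ contain any given attribute of another class.
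- **(S3)** Each attribute occurs in $O(sN/C)$ training inputs, and any two attributes of different classes occur together in $O(s^2N/C^2)$. Each attribute occurs without its partner in at least $sN/2C$ multi-view training inputs.

A fresh input w.h.p. also satisfies (S1), and every block of the student at time $T_1$ is regular on it. Indeed, each standard step has norm $O(\eta P)$, so $\|\theta_{c,r}\|=O(\sigma_0\sqrt d)$. Fresh Gaussian noise therefore contributes $\tilde O(1/C)$ on empty patches and $\tilde o(\sigma_0)$ elsewhere. By Fact B, the $\alpha$ terms contribute $C^{-1.5}\tilde O(C\sigma_0)=\tilde O(1/C)$, and an attribute of another class contributes $\tilde O(\sigma_0)$.

## B PROOF OF THEOREM 2

Assume (S1)–(S3), and assume Facts A–D for each teacher and for the student at time $T_1$. We discard the test inputs that violate a w.h.p. statement of App. A, since their total probability is $o(\mu)$.

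### B.1 FEATURE KERNEL OF A SINGLE NETWORK

The *response* of a network to an attribute $v$ of class $c$ is

$$R_v=\sum_r\phi(\langle\theta_{c,r},v\rangle).$$

Since activations are nonnegative, we always have

$$k_c(x,x')\le f_c(x)f_c(x').\tag{3}$$

**Lemma 1.** *Let block $c$ be regular on $x$ and $x'$, and put $\kappa=(0.4/C_p)^4$.*

*(a) If $x$ has no attribute of class $c$, then $f_c(x)=\tilde O(C^{-1.8})$. In general, with $v$ ranging over the two attributes of class $c$,*

$$f_c(x)=\sum_v\sum_{p\text{ carrying }v}\sum_r\phi(z_p\langle\theta_{c,r},v\rangle)\pm\tilde O(\sigma_0)\le\sum_vZ_v(x)R_v+\tilde O(\sigma_0).\tag{4}$$

*(b) Let $v$ belong to class $c$, with $Z_v(x),Z_v(x')\ge0.4$ and $R_v\ge1/(2m)$. Then $f_c(x)\ge\kappa R_v/2$ and $k_c(x,x')\ge(\kappa R_v/2)^2/m$.*

*Proof.* (a) Patches without an attribute of class $c$ contribute $\tilde O(s\sigma_0^4+PC^{-4})=\tilde O(C^{-1.8})$. On the others, use the Lipschitz property and Eq. (2).

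(b) In each input, some patch carrying $v$ has $z_p\ge0.4/C_p$. By Eq. (2), both $\Psi_{c,r}(x)$ and $\Psi_{c,r}(x')$ are at least $g_r=(\kappa\phi(\langle\theta_{c,r},v\rangle)-\sigma_0)^+$. Now $\sum_rg_r\ge\kappa R_v/2$ and $\sum_rg_r^2\ge(\sum_rg_r)^2/m$. $\square$

On a multi-view training input of label $c$, Fact D and Eq. (4) give $1\le2\sum_vR_v+o(1)$. Together with Fact C, this shows that after standard training,

$$\text{every class has an attribute with }R_v\ge1/5,\text{ and every winner has }R_v\ge1/5.\tag{5}$$

### B.2 PAIRS SELECTED BY THE ENSEMBLED TEACHER

Fix a class $c$. Name its attributes $u$ and $v$ so that the student has $R_u\ge1/5$ at time $T_1$.

**Lemma 2.** *(a) No input in $S_c$ has label $c$. Every multi-view input in $S_c$ contains $v$ but not $u$.*

*(b) If the student has $R_v<1/m$ at time $T_1$ and $v$ wins in some teacher, then $A_c\ne\emptyset$.*

*Proof.* (a) A training input of label $c$ has $k_c(x,x)\ge f_c(x)^2/m\ge1/m$ by Fact D. A multi-view input containing $u$ has $k_c(x,x)=\Omega(1/m)$ by Lemma 1(b). Both values exceed $\tau$, so neither input is in $S_c$.

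Now let $x$ be any multi-view training input. By (S1) and (S2), all but a fraction $O(s^2/C+\mu C)=o(1)$ of the inputs $x'$ of label $c$ have two properties: they are multi-view, and no class $c'\ne c$ has attributes in both $x$ and $x'$. Take such an $x'$, any teacher and any $c'\neq c$. By Lemma 1(a) and Fact B, one of $f_{c'}(x),f_{c'}(x')$ is $\tilde O(C^{-1.8})$ and the other is $\tilde O(1)$. Writing $f^e$ for the logits of teacher $e$ and summing Eq. (3) over classes, we get

$$k_{\mathcal T}(x,x')\le\tilde O(1)\max_ef^e_c(x)+\tilde O(C^{-0.8}).\tag{6}$$

If $x$ contains neither $u$ nor $v$, the right side is below $\tau$, so $x$ is not linked to $c$.

(b) By Eq. (5) and Lemma 1(b), any two multi-view training inputs containing $v$ have $k_{\mathcal T}\ge\Omega(1/(Em))\ge\tau$. Most inputs of label $c$ are of this kind, so every input of this kind is linked to $c$. Those that lack $u$ have $Z_v=0.4$. For them, Eq. (4) gives $f_c(x)<1/m$ for the student, and Eq. (3) puts them in $S_c$. By (S3) there are at least $sN/2C$ of them, and all their pairs lie in $A_c$. $\square$

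### B.3 GROWTH OF THE MISSING ATTRIBUTE

We drop the index $c$ from $\theta_{c,r}$ and $\Psi_{c,r}$. Call block $c$ *admissible* if, for every $r$,

$$\theta_r=\theta_r^{T_1}+\sum_wb_{r,w}w+\delta_r,\tag{7}$$

where

$$0\le b_{r,v}\le\tilde O(1),\qquad 0\le b_{r,w}\le C^{-0.55}\ \ (w\ne v),\qquad\|\delta_r\|\le C^{-3}.$$

By (S1), such a displacement changes $\langle\theta_r,x_p\rangle$ by $\sum_wb_{r,w}\langle w,\bar x_p\rangle\pm O(C^{-3})$. This sum is nonnegative, and its $\alpha$ terms total $O(C^{-1.05})$. Two consequences follow.

- An admissible block is regular wherever it was regular at time $T_1$. Each error bound in Definition 1 grows only by a lower-order term, so the hidden constants below do not depend on time.
- On any training input, $f_c$ has fallen by at most $O(mPC^{-3})=o(1)$.

**Lemma 3.** *Suppose $A_c\ne\emptyset$. Throughout distillation, block $c$ is admissible and $R_v=O(m^{-1/2})$. At the end, $R_v\ge1/(2m)$.*

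*Proof.* Since $A_c$ is symmetric, Eq. (1) reads

$$\Delta\theta_r=\frac{2\eta}{N^2}\sum_{\substack{(x,x')\in A_c\\k_c(x,x')<\tau}}\Psi_r(x')\sum_p\phi'(\langle\theta_r,x_p\rangle)(\bar x_p+\xi_p).$$

Let $B$ be the current set of pairs in this sum whose members are both multi-view. Define the coefficients in Eq. (7) by starting from zero and setting

$$\Delta b_{r,w}=\frac{2\eta}{N^2}\sum_{(x,x')\in B}\Psi_r(x')G_{r,w}(x),\qquad G_{r,w}(x)=\sum_p\phi'(\langle\theta_r,x_p\rangle)\langle\bar x_p,w\rangle\ge0.\tag{8}$$

The remainder $\delta_r$ collects the Gaussian noise and the pairs with a single-view member. Put

$$a_r=\langle\theta_r^{T_1},v\rangle+b_{r,v},\qquad\lambda=\max_ra_r,\qquad\bar R=\sum_r\phi(a_r).$$

These quantities never decrease, and $\lambda\ge\tilde\Omega(\sigma_0)$ by Fact B. While $\|\delta_r\|\le C^{-3}$ for all $r$, we have $\bar R=R_v\pm mC^{-3}$.

Assume that the bounds in Eq. (7) have held so far. Steps 1–3 show that they hold after the next update. By Lemma 2(a) and Fact A, the block has been regular on all of $S_c$, so $\Psi_r=\tilde O(1)$ there.

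**Step 1: the remainder.** At most $4\mu N^2$ pairs have a single-view member, and they add a vector of norm $\tilde O(\eta\mu P)$ per update. The noise adds $\eta\sum_{x,p}\gamma_{x,p}\xi_{x,p}$ with $|\gamma_{x,p}|\le\tilde O(1/N)$. By (S1), this vector has squared norm $\eta^2\tilde O(P/N+P^2/\sqrt d)$. Both norms are $\tilde O(\eta C^{-10})$, so within $T_2$ updates $\|\delta_r\|\le\tilde O(C^{-4})\le C^{-3}$.

**Step 2: the wanted attribute.** Whenever $B\ne\emptyset$, Lemmas 2(a) and 1(b) give $R_v\le2/(\kappa\sqrt m)$. This applies at time $T_1$: most pairs of $A_c$ are multi-view, and all have $k_c(x,x')\le\sqrt{k_c(x,x)k_c(x',x')}<\tau$. Afterwards $\bar R$ moves only when $B\neq\emptyset$, and then by at most $\tilde O(\eta P)=\tilde O(1/C)$. Hence $\bar R=O(m^{-1/2})$ after the next update too. It follows that $\lambda\le\bar R+\varrho\le1$ and, by Fact B, that $b_{r,v}\le\tilde O(1)$.

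**Step 3: the other attributes.** Consider an update with $q=|B|/N^2>0$, and a multi-view $x\in S_c$. For a channel $r$ attaining $\lambda$, some patch carrying $v$ has $z_p\ge0.4/C_p$ and preactivation $\Theta(\lambda)$. Thus $\Psi_r(x)=\Omega(\lambda^4)$ and $G_{r,v}(x)=\Omega(\lambda^3)$, which gives

$$\Delta\lambda\ge\Omega(\eta q\lambda^7).\tag{9}$$

For every channel, the $O(s)$ nonempty patches of $x$ have preactivation at most $\tilde O(\lambda)$, because $x$ lacks $u$. So for all $r$ and all $w\ne v$,

$$\Psi_r(x)\le\tilde O(s\lambda^4+PC^{-4})=\tilde O(s\lambda^4),$$

$$G_{r,w}(x)\le\tilde O(\sigma_0^3)\,\mathbb 1\{x\text{ contains }w\}+C^{-1.5}\,\tilde O(s\lambda^3+PC^{-3}).$$

The last term is $\tilde O(\lambda^3/C)$. Let $\pi_w$ be the fraction of pairs in $B$ whose first member contains $w$. Comparing Eqs. (8) and (9),

$$\Delta b_{r,w}\le\tilde O(s)\Big(\pi_w\frac{\sigma_0^3}{\lambda^3}+\frac1C\Big)\Delta\lambda.\tag{10}$$

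The bracket is always $\tilde O(s/C)$:

- If $R_v<1/m$, Eqs. (3) and (4) show that every multi-view pair of $A_c$ lies in $B$, so $q=\Omega(s^2/C^2)$. Both members of each pair contain $v$, so (S3) gives $\pi_wq=O(s^3/C^3)$ for $w\neq u$. Also $\pi_u=0$. Hence $\pi_w=O(s/C)$, while $\sigma_0/\lambda=\tilde O(1)$.
- If $R_v\ge1/m$, then $\lambda\ge\bar R/m\ge1/(2m^2)$, so $\sigma_0^3/\lambda^3=\tilde O(C^{-1.5})$.

Therefore $\Delta b_{r,w}\le\tilde O(C^{-0.6})\Delta\lambda$ at every update. The increments of $\lambda$ sum to at most $1$, so $b_{r,w}\le\tilde O(C^{-0.6})\le C^{-0.55}$. This closes the induction.

**Step 4: the response reaches $1/m$.** While $R_v<1/m$, we have $q=\Omega(s^2/C^2)$, so Eq. (9) gives $\Delta\lambda\ge\tilde\Omega(\eta C^{-5.1})$. This cannot last for $T_2\ge C^6/\eta$ updates, since $\lambda\le1$. Thus $R_v\ge1/m$ at some time. As $\bar R$ never decreases, $R_v\ge1/(2m)$ at the end. $\square$

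> **Intuition:** Early in distillation, an unwanted attribute gains little because it occurs in few of the selected inputs. Later, it gains little because $\phi$ is much steeper at the wanted attribute. These are the two factors $\pi_w$ and $\sigma_0^3/\lambda^3$ in Eq. (10).

### B.4 COMPLETING THE PROOF OF THEOREM 2

Algorithm 1 takes $T_1+T_2=\mathrm{poly}(C)/\eta$ steps. Blocks with $A_c=\emptyset$ do not move, and Lemma 3 covers the rest.

**Training data & multi-view test data.** If block $c$ moves and was regular on $x$ at time $T_1$, then $f_c(x)$ changes by $o(1)$. Indeed, in Eq. (4) the terms for $u$ change by $O(mC^{-0.55})$, and the terms for $v$ total $O(m^{-1/2})$ both before and after distillation. The only other case is block $y$ on a single-view training input of label $y$. There, admissibility shows that $f_y$ falls by at most $o(1)$. All margins in Fact D therefore remain positive.

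**Single-view test data.** Call an attribute *covered* if it wins in the student or in some teacher. We claim that every covered attribute ends with response at least $1/(2m)$. In the notation of App. B.2:

- For $u$, admissibility gives $R_u\ge1/5-o(1)$.
- For $v$ with $A_c\ne\emptyset$, the claim is Lemma 3.
- For a covered $v$ with $A_c=\emptyset$, Eq. (5) or Lemma 2(b) shows that $R_v\ge1/m$ already at time $T_1$.

Let $x$ be a single-view test input whose main attribute is covered. Lemma 1(b) gives $f_y(x)\ge\kappa/(4m)$. For $c\ne y$, Eq. (4) gives $f_c(x)\le\Gamma\,\tilde O(1)+\tilde O(\sigma_0)=o(1/m)$. So $x$ is classified correctly.

**Counting.** Initialisations are independent across networks, so an attribute is uncovered with probability $2^{-(E+1)}+o(1)$. They are also independent across classes. By Hoeffding's inequality, with probability $1-e^{-\Omega(C)}$ at most a fraction $2^{-(E+1)}+\epsilon/2$ of the attributes are uncovered. The main attribute of a single-view input is uniform, so the test error is at most

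$$\big(2^{-(E+1)}+\epsilon/2\big)\mu+o(\mu)\le\big(2^{-(E+1)}+\epsilon\big)\mu.\qquad\square$$

**Remark (the gain comes from the teachers).** Suppose that $u$ wins in all $E+1$ networks. By Fact C and Eqs. (4) and (6), no multi-view input lacking $u$ is linked to $c$. Then $S_c$ contains only single-view inputs, so $A_c=\emptyset$. A single-view test input with main attribute $v$ therefore has $f_c(x)=\tilde O(C^{-0.2})$. W.h.p. it also contains an attribute of another class with response at least $1/6$. By Eqs. (2) and (4), that class has logit $\Omega(\Gamma^4)$, so $x$ is misclassified. The same count now shows that w.h.p. Algorithm 1 has test error at least $(2^{-(E+1)}-\epsilon)\mu$.
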